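# A short proof of the k-NN mode estimation rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dasgupta and Kpotufe on estimating a mode by maximizing the k-NN density estimate over the sample. The only probabilistic tool is a binomial tail bound. The same argument proves their recovery theorem for multiple modes. Both results hold over the full original range of k, with smaller constants.

## 1 Introduction

Dasgupta and Kpotufe [1] showed that the sample point with the smallest k-nearest neighbor (k-NN) ball lies within about $k^{-1/4}$ of the mode of a unimodal density $f$. No smoothness is required away from the mode, and $k$ may be as large as $n^{4/(4+d)}$. We reprove this result (their Theorem 1) and its counterpart for multiple modes (their Theorem 2).

The proof rests on one observation. All k-NN balls centered at sample points have nearly the same probability mass, so a small one has a high *average* density. It therefore contains a point where $f$ is high, which we call a *witness*. A point where $f$ is nearly maximal is close to the mode, and the center of a small ball is close to its witness. We never need to control the error $f_k(x)-f(x)$ of the density estimate.

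Section 2 compares this argument with earlier ones, and Section 3 fixes notation. Section 4 contains the one probabilistic step. The rest of the proof, in Section 5, is deterministic.

## 2 Overview of results and related work

### 2.1 Rates for k-NN density estimates

The analysis in [1] starts from a relative Vapnik–Chervonenkis (VC) inequality for all balls in $\mathbb R^d$. From it come an upper and a lower bound on $f_k(x)$ in terms of $f(x)$. Each has its own modulus of continuity and its own side condition on $k$.

We only need the masses of $n+1$ balls (Lemma 1). This lemma is standard. The mass of a k-NN ball is distributed as a uniform order statistic [2, 3], and union bounds over sample centers appear in Kpotufe and von Luxburg [4] and in Gu, Akoglu and Rinaldo [5, proof of Theorem 3.4].

The simplification comes from how the lemma is used. In [4], the union bound leads to a comparison of $f_k(X_i)$ with $f(X_i)$, under global Hölder continuity and for a suboptimal range of $k$. We compare $f_k(X_i)$ with the average of $f$ over the ball, which requires neither smoothness nor that $k$ be small.

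### 2.2 Mode estimation

The proof in [1] shows that the infimum of $f_k$ over an inner ball exceeds its supremum outside an outer ball. The inner radius is random. Two further parameters are tuned so that both density bounds apply and their conclusions are in the right order. The later proofs of Jiang and Kpotufe [6] for modal sets, and of Sinha and Tosh [7] for another estimator, follow the same plan.

Our proof has no VC theory, no moduli of continuity and no parameters to tune. Its single auxiliary radius is read off from the hypothesis on $k$. It also gives somewhat more:

- The constant 5 in the error bound becomes $9/4$.
- The confidence factor $16\log(2/\delta)\sqrt{d\log n}$ may be replaced by $5\sqrt{\log(2n/\delta)}$.
- The single-mode theorem needs no unspecified initial sample size.
- For multiple modes, the saliency hypothesis can be dropped when the graph parameter $\alpha$ is at most 2. This includes the basic choice $\alpha=\sqrt2$.

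Locating a mode by comparing the volumes of regions with equal counts is an old idea, found in Venter [8] on the line and Sager [9] in higher dimension. Our argument descends from theirs. That short graph edges cannot cross a valley of $f$ is an idea from [4, 10], and [6] notes that valleys exist automatically under global regularity assumptions. Arias-Castro, Qiao and Zheng [11] give an elementary analysis of a different estimator, the fullest bin of a histogram, for compactly supported densities. They attain the minimax rate $n^{-1/(4+d)}$ of [12] exactly, whereas our bound, like that of [1], carries a logarithmic factor.

The density bounds of [1] that are uniform over $\mathbb R^d$, and its theorem on pruning false modes, are separate results. We neither use nor reprove them.

## 3 Preliminaries

Let $X_{[n]}=\{X_1,\dots,X_n\}$, $n\ge2$, be independent draws from a distribution $\mathcal F$ with density $f$ on $\mathbb R^d$. We write $B(x,r)$ for the closed Euclidean ball and $v_d$ for the volume of $B(0,1)$.

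**Definition 1** (k-NN ball and density estimate). *Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample point, and set*
$$B_x\triangleq B(x,r_k(x)),\qquad f_k(x)\triangleq\frac{k}{n\operatorname{vol}(B_x)}=\frac{k}{n\,v_d\,r_k(x)^d}.$$

The proofs are valid whether or not a sample point counts as its own neighbor.

Throughout, we fix $0<\delta<1$ and any number $C\ge5\sqrt{\log(2n/\delta)}$, and we put
$$\gamma\triangleq C/\sqrt k .$$
The value $C_{\delta,n}=16\log(2/\delta)\sqrt{d\log n}$ used in [1] is an allowed choice of $C$. Indeed, $s=\log(2/\delta)$ and $t=\log n$ both exceed $1/2$, so $25(s+t)\le200s^2t\le C_{\delta,n}^2$.

## 4 k-NN density estimation rates

We use the Chernoff bound in the following form [13, Theorem 2.1]. If $Z$ is binomial with mean $\mu$ and $t>0$, then each of $\mathbb P(Z\ge\mu+t)$ and $\mathbb P(Z\le\mu-t)$ is at most $\exp(-t^2/(2\mu+t))$.

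**Lemma 1** (Mass of k-NN balls). *Suppose $\gamma<1$, and fix $x_0\in\mathbb R^d$. With probability at least $1-2\delta$, every $x\in\{x_0\}\cup X_{[n]}$ satisfies*
$$(1-\gamma)\frac kn\le\mathcal F(B_x)\le(1+\gamma)\frac kn.\tag{1}$$

*Proof.* Take one of the $n+1$ centers $x$ and condition on its position. Let $p=(1\pm\gamma)k/n$ be one of the two bounds. We may assume $p<1$, since an upper bound $p\ge1$ cannot fail. As $\mathcal F$ has a density, some ball $B$ centered at $x$ has mass exactly $p$. The number of neighbors of $x$ in $B$ is within 1 of a $\mathrm{Binomial}(n,p)$ variable $Z$. (If $x=X_i$, obtain $Z$ by replacing $X_i$ with a fresh draw before counting.)

If the lower bound fails, then $B\supset B_x$, so $Z\ge k-1$. If the upper bound fails, then $B$ has radius less than $r_k(x)$, so $Z\le k$. Since $\gamma k\ge2$, each failure is a one-sided deviation of at least $t=\gamma k/2$ from the mean $np\le2k$. Its probability is at most $e^{-\gamma^2k/18}=e^{-C^2/18}\le\delta/(2n)$. Sum over the $2(n+1)\le4n$ possible failures. □

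Dividing (1) by the volume of $B_x$, which is positive because its mass is, gives
$$(1-\gamma)f_k(x)\le\frac1{\operatorname{vol}(B_x)}\int_{B_x}f\le(1+\gamma)f_k(x).\tag{2}$$
A function cannot be everywhere below its average. So for each sample point $x$ we can choose a **witness** $z_x$ with
$$z_x\in B_x,\qquad f(z_x)\ge(1-\gamma)f_k(x).\tag{3}$$

## 5 Mode estimation

A *mode* is a strict local maximum of $f$. The setting is that of [1].

**Assumption 1.** *Near each mode $f$ is twice differentiable, and its Hessian at the mode is negative definite.*

**Assumption 2.** *For every $\lambda>0$, there is a mode in each connected component of $\{f>\lambda\}$.*

Fix a mode $x_0$ and write $f_0=f(x_0)$.

**Definition 2** (Local parameters; [1, Definition 4]). *Local parameters at $x_0$ consist of a level set $L=\{f>\lambda_0\}$ with $\lambda_0>0$, a connected component $A$ of $L$, and numbers $r_0,\check C,\hat C>0$ such that $B(x_0,r_0)\subset A$ and*
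$$\check C\|z-x_0\|^2\le f_0-f(z)\le\hat C\|z-x_0\|^2\qquad\text{for all }z\in A.\tag{4}$$

Assumption 1 serves only to make such parameters exist. Taylor's theorem gives (4) on some ball $B(x_0,R)$. The set $\{f>f_0-\check CR^2/2\}$ contains a neighborhood of $x_0$ and misses the boundary of this ball, so its component containing $x_0$ can be taken as $A$. Everything below holds for any choice of local parameters.

Put $\Delta\triangleq\check Cr_0^2$. A point at distance $r_0$ from $x_0$ belongs to $L$ and has density at most $f_0-\Delta$. Hence
$$\Delta\le f_0\qquad\text{and}\qquad\{f\ge f_0-\Delta\}\subset L.\tag{5}$$

We work with the range of $k$ from [1, Theorem 1]:
$$\left(\frac{24\,Cf_0}{\check Cr_0^2}\right)^2\le k\le\left(\frac12\sqrt{\frac C{\hat C}}\right)^{4d/(4+d)}f_0^{(2d+4)/(4+d)}\left(\frac{v_d}4\,n\right)^{4/(4+d)}.\tag{6}$$
Define the error scale $\rho\triangleq\sqrt{\gamma f_0/\check C}$ and the radius $h\triangleq\frac12\sqrt{\gamma f_0/\hat C}$. Take the square root of the left inequality in (6). Raise the right one to the power $(4+d)/4$ and divide by $k^{d/4}$. Then (6) reads
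$$24\gamma f_0\le\Delta\qquad\text{and}\qquad f_0\,v_dh^d\ge4k/n.\tag{7}$$
In particular $\gamma\le1/24$ and, since $\check C\le\hat C$, we have $2h\le\rho\le r_0/4$.

The next two lemmas assume (6) and the event of Lemma 1. The first finds one good sample point. The second locates any sample point that does at least as well.

**Lemma 2** (A benchmark). *Some sample point $y$ satisfies $r_k(y)\le h$, $B_y\subset A$ and $f_k(y)\ge(1-2\gamma)f_0$.*

*Proof.* By (4), $f\ge(1-\gamma)f_0$ on $B(x_0,2h)\subset A$. So for any $x\in\{x_0\}\cup X_{[n]}$ within distance $h$ of $x_0$, (7) and (1) give
$$\mathcal F(B(x,h))\ge4(1-\gamma)\frac kn>(1+\gamma)\frac kn\ge\mathcal F(B_x),$$
and hence $r_k(x)\le h$. Taking $x=x_0$ shows that $B(x_0,h)$ contains a sample point $y$. Taking $x=y$ shows that $r_k(y)\le h$, so $B_y\subset B(x_0,2h)$. By (2), $f_k(y)\ge\frac{1-\gamma}{1+\gamma}f_0\ge(1-2\gamma)f_0$. □

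**Lemma 3** (Matching the benchmark). *Let $x$ be a sample point with $f_k(x)\ge f_k(y)$. Then $z_x\in L$. If $z_x\in A$, then $\|x-x_0\|\le\frac94\rho$.*

*Proof.* By (3), $f(z_x)\ge(1-\gamma)(1-2\gamma)f_0\ge f_0-3\gamma f_0$. Thus $z_x\in L$ by (7) and (5). If $z_x\in A$, then (4) gives $\|z_x-x_0\|\le\sqrt3\,\rho$. Also $\|x-z_x\|\le r_k(x)\le r_k(y)\le h\le\rho/2$, and $\sqrt3+\frac12<\frac94$. □

### 5.1 Single mode

**Theorem 1.** *Let $f$ satisfy Assumptions 1 and 2 and have $x_0$ as its only mode. Let $k$ satisfy (6). With probability at least $1-2\delta$, every maximizer $x$ of $f_k$ over $X_{[n]}$ satisfies*
$$\|x-x_0\|\le\frac94\sqrt{\frac{C}{\check C}\,f(x_0)}\cdot\frac1{k^{1/4}}.\tag{8}$$

*Proof.* Every component of $L$ contains a mode, so $L=A$. On the event of Lemma 1, a maximizer has $f_k(x)\ge f_k(y)$. Lemma 3 gives $\|x-x_0\|\le\frac94\rho$, which is (8). □

Taking $C=C_{\delta,n}$ gives Theorem 1 of [1], for every $n\ge2$ and with $9/4$ in place of 5. Taking the smallest allowed $C$ and the largest allowed $k$ gives an error of order $(\log(n/\delta)/n)^{1/(4+d)}$.

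### 5.2 Multiple modes

The procedure of [1] has a graph parameter $\alpha\ge\sqrt2$ and a pruning parameter $\tilde\epsilon\ge0$.

**Definition 3** (Level graphs). *The vertices of $G(\lambda)$ are the sample points $u$ with $f_k(u)\ge\lambda$. Two vertices $u,u'$ are adjacent if $\|u-u'\|\le\alpha\min\{r_k(u),r_k(u')\}$.*

> Start with $\mathcal M_n=\emptyset$ and lower $\lambda$ from $\max_if_k(X_i)$ to 0.
>
> At level $\lambda$, consider each component of $G((1-\gamma)\lambda-\tilde\epsilon)$ that is disjoint from $\mathcal M_n$ and has a vertex with $f_k\ge\lambda$. Add to $\mathcal M_n$ a maximizer of $f_k$ over that component.
>
> Output $\mathcal M_n$.

*Figure 1: The procedure of [1] for multiple modes, where $C=C_{\delta,n}$ is used.*

**Definition 4** (Saliency; [1, Definitions 6 and 7]). *The mode $x_0$, with its local parameters, is $r$-salient if some set $S$ meets every path from $A$ to $L\setminus A$ and satisfies $\sup_{S+B(0,r)}f<\inf_Lf$.*

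For saliency, [1] writes the level set as $\{f\ge\lambda_0\}$. Either form of $L$ is allowed here, since (5) and Lemmas 2 and 3 hold unchanged.

**Theorem 2** (Recovery of a mode). *Let $x_0$ be a mode with local parameters as in Definition 2. Let $k$ satisfy (6), and let $\tilde\epsilon\le\Delta/12$. Suppose that either*

*(a) $\alpha\le2$, or*

*(b) $x_0$ is $r$-salient for some $r\ge\alpha\rho$.*

*Then, with probability at least $1-2\delta$, some $x\in\mathcal M_n$ satisfies (8).*

*Proof.* Work on the event of Lemma 1. Let $\lambda=f_k(y)$, and let $K$ be the component of $y$ in $G((1-\gamma)\lambda-\tilde\epsilon)$. Once level $\lambda$ has been processed, $K$ contains a point $x\in\mathcal M_n$. This point was added at level $\lambda$ or higher, so $f_k(x)\ge f_k(y)$. By Lemma 3, it suffices to show that $z_x\in A$. Since $z_y\in B_y\subset A$, we need only check that having a witness in $A$ passes along the edges of $K$.

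By (3), Lemma 2 and (7), each $u\in K$ satisfies
$$f(z_u)\ge(1-\gamma)f_k(u)\ge(1-4\gamma)f_0-\tilde\epsilon\ge f_0-\Delta/4.\tag{9}$$
By (5), this gives $z_u\in L$ and $f_k(u)\ge f_0/4$. The latter implies $r_k(u)\le h$, by (7). Adjacent $u,u'\in K$ therefore have
$$\|z_u-z_{u'}\|\le(2+\alpha)h\le(1+\alpha/2)\rho.\tag{10}$$

Suppose that $z_u\in A$ and $z_{u'}\in L\setminus A$.

In case (a), (9) and (4) give $\|z_u-x_0\|\le r_0/2$, while $\|z_{u'}-x_0\|>r_0$. So $\|z_u-z_{u'}\|>r_0/2\ge2\rho$, contradicting (10).

In case (b), the segment from $z_u$ to $z_{u'}$ meets $S$. Both endpoints are in $L$, hence outside $S+B(0,r)$. So $\|z_u-z_{u'}\|>2r\ge2\alpha\rho$, again contradicting (10). □

To obtain Theorem 2 of [1], take $C=C_{\delta,n}$. That theorem assumes that $x_0$ is $r$-salient, that
$$k\ge\left(\frac{24\,Cf_0}{\check C\min\{r_0^2/4,\ (r/\alpha)^2\}}\right)^2,$$
and that the upper bound in (6) holds with the smaller number $\inf_Af$ in place of $f_0$. These conditions imply (6) and $r\ge\sqrt{24}\,\alpha\rho$, so (b) holds. It also assumes $\tilde\epsilon(n)\to0$. This gives $\tilde\epsilon(n)\le\Delta/12$ beyond a sample size that depends only on the parameters of $x_0$ and the sequence $\tilde\epsilon(n)$, as required there.

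## References

[1] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. In *Advances in Neural Information Processing Systems 27*, pages 2555–2563, 2014.

[2] D. O. Loftsgaarden and C. P. Quesenberry. A nonparametric estimate of a multivariate density function. *Annals of Mathematical Statistics*, 36(3):1049–1051, 1965.

[3] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[4] S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. In *International Conference on Machine Learning*, 2011.

[5] X. Gu, L. Akoglu, and A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. arXiv:1907.03813, 2019.

[6] H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. arXiv:1606.04166, 2016.

[7] K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175, 2026.

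[8] J. H. Venter. On estimation of the mode. *Annals of Mathematical Statistics*, 38(5):1446–1455, 1967.

[9] T. W. Sager. Estimation of a multivariate mode. *Annals of Statistics*, 6(4):802–812, 1978.

[10] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. In *Advances in Neural Information Processing Systems 23*, 2010.

[11] E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870, 2021.

[12] A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problemy Peredachi Informatsii*, 26(1):38–45, 1990.

[13] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.
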